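# Moderate Deviations and a Strong Invariance Principle for Self-Normalized Partial Sums, with Applications to Regularly Varying ARMA and GARCH Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the self-normalized sum $S_n/V_n$ of a stationary sequence with regularly varying tails of index $\alpha\in(0,2)$, whose large values may cluster. The sequence is a function of a Markov chain that leaves large states at a geometric rate. We assume a weak limit theorem for $(S_n,V_n^2)$ and tightness of the normalized maximal partial sum, locally uniformly in the initial state. We show that $S_n/V_n$ is then uniformly sub-Gaussian. Under an additional anti-clustering condition, we find the limit of $x_n^{-2}\log\mathbb P(S_n/V_n\ge x_n)$ for all $x_n\to\infty$ with $x_n=o(\sqrt n)$, and prove a functional law of the iterated logarithm on the time scale $V_n^2$. If the upper and lower deviation exponents also agree, $S_n$ is almost surely within $o(V_n\sqrt{\log\log n})$ of a multiple of a Brownian motion evaluated at $V_n^2$. We verify all the conditions for causal ARMA processes with innovations attracted to a strictly stable law. We also verify them, under standard assumptions on a symmetric noise, for infinite-variance GARCH(1,1) processes and for squared GARCH(1,1) processes with $\alpha\ne1$.

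## 1. Introduction

Self-normalization removes the unknown norming sequence from limit theorems for heavy-tailed data. For dependent observations, the weak convergence theory rests on the point process methods of Davis and Hsing (1995) and the $M_1$ limit theorem of Basrak, Krizmanić and Segers (2012). Write
$$S_n=\sum_{k=1}^nX_k,\qquad V_n^2=\sum_{k=1}^nX_k^2 .$$
Katsouris (2024) and Krizmanić (2024) show that, for regularly varying sequences with clusters of one sign, the suitably centered process $S_{\lfloor n\cdot\rfloor}/V_n$ converges to $L_1(\cdot)/\sqrt{L_2(1)}$. Here $L_1$ and $L_2$ are stable Lévy processes of indices $\alpha$ and $\alpha/2$. Matsui, Mikosch and Wintenberger (2023) treat the ratio at time one without a sign restriction. Their later paper (2026) studies the moments of the limit, and shows that clustering can make some of them infinite.

For independent observations, self-normalization achieves much more than a weak limit. It restores Gaussian tail bounds, moderate deviations and the law of the iterated logarithm, all of which fail for $S_n$ under deterministic norming. Katsouris (2024) recalls this literature and notes how little is available for heavy-tailed time series. The moderate deviation theorems for dependent data of Chen, Shao, Wu and Xu (2016) and Gao, Shao and Shi (2022) require more than two moments. Faure (2002) treats Markov chains at the large deviation scale $x_n\asymp\sqrt n$, where the rate depends on the whole law of the chain.

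In this paper we establish these Gaussian-type results for infinite-variance time series with clusters. The weak limit theorem is our input. Under the conditions of Section 2, two numbers computed from $(L_1,L_2)$ govern all deviations of order $o(\sqrt n)$ and the almost sure behaviour of the path. Clusters may have unbounded length and may change sign.

### 1.1 Preliminary Theory

Three results for i.i.d. sequences serve as benchmarks.

- Giné, Götze and Mason (1997) proved that $S_n/V_n$ is uniformly sub-Gaussian whenever it is tight.
- For suitably centered laws in a stable domain of attraction, Shao (1997) computed the moderate deviation rate and the constant in the law of the iterated logarithm.
- In the normal domain of attraction, Csörgő and Hu (2013) obtained a strong approximation in the manner of Strassen (1964).

Theorems 1–3 below extend the first two results to clustered data. The functional law in Theorem 3 and the strong approximation in Theorem 4 are counterparts of the third. We have not found them in the literature for $\alpha<2$, even under independence.

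The difficulty is that a moderate deviation is not produced by one large observation. It is produced by suppressing the largest clusters and tilting about $x_n^2$ smaller ones. A single cluster of length of order $x_n^2$ can have a comparable probability, and Example 3 shows that it can dominate. Also, mixing inequalities have additive errors that are too large when $x_n$ is close to $\sqrt n$.

We therefore prove a multiplicative estimate, Proposition 1. Its proof combines a drift condition, of the kind used by Mikosch and Wintenberger (2014), with the iteration behind the lemma of Khas'minskii (1959). We then use the method of mixtures of de la Peña, Klass and Lai (2004), and a sequential coupling in the spirit of Berkes and Philipp (1979). The time scale $V_n^2$ was used in the Gaussian case by Račkauskas and Suquet (2001).

Section 2 introduces the conditions and Section 3 states the main results. Section 4 applies them to time series models. The proofs are in the Appendix.

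## 2. Stationary regularly varying sequences

### 2.1 Regular variation and the state process

Let $(\Phi_k)_{k\ge0}$ be a Markov chain on a Polish space $E$, with stationary law $\pi$ and natural filtration $(\mathcal F_k)$. Let $X_k=h(\Phi_k)$ for a measurable real function $h$. Every stationary sequence has this form, with its past as the state. We write $\mathbb P_\phi$ when $\Phi_0=\phi$, and $\mathbb P$ for the stationary law.

We assume that $\bar F(y)=\mathbb P(|X_1|>y)$ is regularly varying with index $-\alpha$, where $\alpha\in(0,2)$. We choose $a_n$ with $n\bar F(a_n)\to1$, and put $\mathcal R_n=S_n/V_n$, with $0/0=0$.

### 2.2 Dependence conditions

Fix a measurable function $\rho\ge\max(1,|h|)$, which measures the size of a state. Put $\rho_k=\rho(\Phi_k)$ and $E_R=\{\rho\le R\}$.

**Condition 1.** There are $p_0\in(0,\alpha\wedge1)$, $\kappa\in(0,1)$ and $C$ such that, for all $\phi$, $k\ge0$ and $y>0$,
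$$\mathbb P_\phi(\rho_k>y)\le C\bar F(y)+C\kappa^k\big(\rho(\phi)/y\big)^{p_0}.$$

**Condition 2.** There is a random vector $L(1)=(L_1(1),L_2(1))$, with $L_2(1)>0$ a.s., that has the following property. Whenever $\sup_n\rho(\phi_n)<\infty$, under $\mathbb P_{\phi_n}$ we have
$$\Big(\frac{S_n}{a_n},\frac{V_n^2}{a_n^2}\Big)\xrightarrow{d}L(1),\qquad\text{and}\qquad \max_{k\le n}\frac{|S_k|}{a_n}\ \text{ is tight}. \tag{2.1}$$

By Condition 1 the variables $\rho_n$ are tight. The Markov property then shows that the laws of $(t^{1/\alpha}L_1(1),t^{2/\alpha}L_2(1))$ form a convolution semigroup. We denote the corresponding Lévy process by $L(t)$, and put $\mathcal R=L_1(1)/\sqrt{L_2(1)}$. If $b\to\infty$ and $m\bar F(b)\to t\in(0,\infty)$, then
$$(S_m/b,\ V_m^2/b^2)\xrightarrow{d}L(t),\quad\text{uniformly over initial states in }E_R. \tag{2.2}$$

**Remark 1.** For the stationary sequence, (2.1) follows from joint $M_1$ convergence of the uncentered processes. Suppose that (2.1) holds under $\mathbb P$ with $L_2(1)>0$, that $\mathbb P(\rho_0>y)=O(\bar F(y))$, and that the chain is geometrically ergodic in the sense that
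$$|\mathbb E_\phi g(\Phi_k)-\pi(g)|\le C\kappa^k\rho(\phi)^{p_0}\quad\text{whenever }|g|\le\rho^{p_0}.$$
Then both conditions hold. For Condition 1, take $g=y^{p_0}\mathbf 1_{\{\rho>y\}}$. For Condition 2, the first $k$ observations are negligible, and the law of the others is within $C\kappa^k\rho(\phi_n)^{p_0}$ of the stationary law in total variation.

### 2.3 The deviation exponents

Define
$$\psi(\theta)=-\log\mathbb E\exp\{\theta L_1(1)-L_2(1)/2\},\qquad \theta_\pm=\sup\{\theta\ge0:\psi(\pm\theta)\ge0\}. \tag{2.3}$$
The function $\psi$ is concave, possibly taking the value $-\infty$, and $\psi(0)>0$. Hence $\psi>0$ on $(-\theta_-,\theta_+)$. The exponent $\theta_\pm$ is finite exactly when $\mathbb P(\pm L_1(1)>0)>0$. We set $1/\infty=0$.

In the setting of Matsui et al. (2023), with $\alpha\ne1$ and spectral cluster process $(Q_j)$, the Lévy–Khintchine formula gives
$$\psi(\theta)=\int_0^\infty\mathbb E\Big[1-e^{\theta y\sum_jQ_j-\frac12y^2\sum_jQ_j^2}+\mathbf 1_{\{\alpha>1\}}\,\theta y\sum_jQ_j\Big]\alpha y^{-\alpha-1}\,dy .$$
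Thus the exponents depend only on $\alpha$ and the law of a cluster.

For $\theta\in\mathbb R$ and $\lambda\ge0$, put
$$\mathcal E_n=\mathcal E_n(\theta,\lambda)=\exp\{\theta\lambda S_n-\lambda^2V_n^2/2\}.$$
We shall often use
$$\mathcal E_{n+1}\le e^{\theta^2/2}\mathcal E_n,\qquad \mathcal E_n(\theta,\lambda)^r=\mathcal E_n(\theta\sqrt r,\lambda\sqrt r). \tag{2.4}$$

**Condition 3.** For each $\theta\in(-\theta_-,\theta_+)$, the numbers
$$m_k(\theta)=\limsup_{\lambda\downarrow0}\ \sup_{\phi\in E}\mathbb E_\phi\,\mathcal E_k(\theta,\lambda)$$
satisfy $\limsup_{k\to\infty}m_k(\theta)^{1/k}\le1$.

**Remark 2.** This is an anti-clustering condition. Since $\lambda\to0$ with $k$ fixed, only the large values inherited from the initial state contribute to $m_k$. The condition therefore concerns the first $k$ steps of a single cluster.

## 3. Limit Theory for Self-Normalized Partial Sums

### 3.1 Exponential inequalities

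Put $p_1=p_0/2$. For a given $p>0$, write $w(\phi)=1+(\lambda\rho(\phi))^p$.

**Proposition 1.** Assume Conditions 1 and 2. Then $\theta_\pm>0$. Suppose that either

(a) $p=p_1$ and $|\theta|$ is sufficiently small, or

(b) Condition 3 holds, $\theta\in(-\theta_-,\theta_+)$, and $p$ is sufficiently small.

Then there are $C,c,\lambda_0>0$ such that, for all $\lambda\in(0,\lambda_0]$, $\phi\in E$, $n\ge0$ and $y>0$,
$$\mathbb E_\phi[\mathcal E_n\,w(\Phi_n)]\le Ce^{-cn\bar F(1/\lambda)}w(\phi), \tag{3.1}$$
$$\mathbb P_\phi\big(\mathcal E_k\ge y\text{ for some }k\ge0\big)\le Cw(\phi)/y. \tag{3.2}$$

**Theorem 1.** Under Conditions 1 and 2, there is $c>0$ such that
$$\sup_n\mathbb E\exp(c\,\mathcal R_n^2)<\infty .$$
Consequently, all moments and the moment generating function of $\mathcal R_n$ converge to those of $\mathcal R$.

### 3.2 Moderate deviations

**Theorem 2.** Assume Conditions 1–3. For every $\theta\in(0,\theta_+)$ there are $C,\varepsilon>0$ such that
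$$\mathbb P(\mathcal R_n\ge x)\le Ce^{-\theta^2x^2/2}\qquad\text{for all }n\ge1\text{ and }0\le x\le\varepsilon\sqrt n. \tag{3.3}$$
If $x_n\to\infty$ and $x_n=o(\sqrt n)$, then
$$\lim_{n\to\infty}\frac1{x_n^2}\log\mathbb P(\mathcal R_n\ge x_n)=-\frac{\theta_+^2}{2}. \tag{3.4}$$
The same statements hold for $-\mathcal R_n$ with $\theta_-$ in place of $\theta_+$.

### 3.3 Almost sure behaviour

We measure time by the sum of squares. Define
$$N(v)=\max\{k\ge0:V_k^2\le v\},\qquad \Sigma(v)=S_{N(v)},$$
so that $S_n=\Sigma(V_n^2)$. Let $q(y)=\theta_+^2y^2$ for $y>0$, $q(y)=\theta_-^2y^2$ for $y<0$, and $q(0)=0$. Put
$$\mathcal K=\Big\{f\text{ absolutely continuous on }[0,1]:\ f(0)=0,\ \int_0^1q(f'(s))\,ds\le1\Big\}.$$

**Theorem 3.** Assume Conditions 1–3, and let
$$f_v(s)=\frac{\Sigma(vs)}{\sqrt{2v\log\log v}},\qquad s\in[0,1].$$
Almost surely, as $v\to\infty$, the uniform distance from $f_v$ to $\mathcal K$ tends to zero, and every element of $\mathcal K$ is a limit point of $(f_v)$. Moreover, almost surely,
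$$\limsup_{n\to\infty}\frac{\pm S_n}{V_n\sqrt{2\log\log n}}=\frac1{\theta_\pm}. \tag{3.5}$$

**Theorem 4.** Assume Conditions 1–3. If $\theta_+=\theta_-$, then an extension of the probability space carries a standard Brownian motion $B$ such that
$$\Sigma(v)=\theta_+^{-1}B(v)+o\big(\sqrt{v\log\log v}\big)\qquad\text{a.s.} \tag{3.6}$$
In particular,
$$S_n=\theta_+^{-1}B(V_n^2)+o\big(V_n\sqrt{\log\log n}\big)\qquad\text{a.s.}$$
If $\theta_+\ne\theta_-$, no constant multiple of a Brownian motion approximates $\Sigma$ to this order.

**Remark 3.** Katsouris (2024) describes the self-normalized limit as an $\alpha$-stable Lévy process. Under Conditions 1 and 2 this cannot hold, because $\mathcal R$ is sub-Gaussian. Theorem 4 shows that a Lévy process does appear on the time scale $V_n^2$, and that it is Brownian although $\alpha<2$.

The proofs are given in Appendix A.

## 4. Main Applications

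**Example 1 (Linear processes).** Let $(Z_k)$ be i.i.d. Suppose that its normalized, uncentered sums converge to a nondegenerate strictly $\alpha$-stable law, with $\alpha<2$. Let
$$\Phi_k=\mathbf A\Phi_{k-1}+\mathbf bZ_k\in\mathbb R^d,\qquad X_k=\mathbf c^\top\Phi_k,$$
where $\mathbf A$ has spectral radius less than one. The stationary version is $X_k=\sum_{j\ge0}\varphi_jZ_{k-j}$, with $\varphi_j=\mathbf c^\top\mathbf A^j\mathbf b$. We assume that not all $\varphi_j$ vanish. This covers i.i.d. sequences, finite moving averages and causal ARMA processes, with coefficients of any signs.

**Example 2 (GARCH(1,1) and its square).** Let
$$Y_k=\sigma_kZ_k,\qquad \sigma_{k+1}^2=\omega+A_k\sigma_k^2,\qquad A_k=\mathsf aZ_k^2+\mathsf b,$$
where $\omega,\mathsf a>0$ and $\mathsf b\ge0$. The $Z_k$ are i.i.d. and symmetric, with unit variance and a positive density.

As in Mikosch and Stărică (2000), we assume that $\mathbb E\log A_1<0$, and that for some $s_0\le\infty$ the moment $\mathbb EA_1^s$ is finite for $0<s<s_0$ and tends to infinity as $s\uparrow s_0$. Let $\beta>0$ solve $\mathbb EA_1^\beta=1$. We consider two sequences.

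(i) For $\beta<1$, take $X_k=Y_k$. Then $\alpha=2\beta$.

(ii) For $\beta\in(0,2)\setminus\{1\}$, take $X_k=Y_k^2-\mu$, where $\mu=\mathbb EY_1^2$ if $\beta>1$ and $\mu=0$ otherwise. Then $\alpha=\beta$.

**Theorem 5.** The sequences of Examples 1 and 2 satisfy Conditions 1–3, so Theorems 1–4 apply to them.

In Example 1, if $\sum_j\varphi_j>0$, then
$$\theta_\pm=\theta_\pm^Z\,\frac{(\sum_j\varphi_j^2)^{1/2}}{\sum_j\varphi_j},$$
where $\theta_\pm^Z$ are the exponents of the innovations. In Example 2(i), $\theta_+=\theta_-\in[1,\infty)$, so (3.6) holds.

The proof is given in Appendix B. Example 2(ii) includes the self-normalized sample second moment of a GARCH process with finite variance and tail index below four.

**Example 3 (Condition 3 cannot be omitted).** Let $X_k=Z_k+\zeta_k$, with $(Z_k)$ i.i.d. symmetric $\alpha$-stable. The independent chain $(\zeta_k)$ keeps its value with probability $\kappa$. Otherwise it is redrawn from the symmetric law with $\mathbb P(|\zeta|>y)=y^{-3}$ for $y\ge1$.

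The chain $(Z_k,\zeta_k)$ is uniformly ergodic. Conditions 1 and 2 hold with $\rho=1+|Z|+|\zeta|$, and the limit $L$ is that of $(Z_k)$.

Put $m=\lceil x_n^2\rceil+1$. With probability at least $cn^{-9-6/\alpha}\kappa^m$,
$$\zeta_1=\dots=\zeta_m>n^{3+2/\alpha}\qquad\text{and}\qquad\sum_{k\le n}|Z_k|+\sum_{m<k\le n}|\zeta_k|\le n^{1+2/\alpha}.$$
On this event $\mathcal R_n\ge\sqrt m-2n^{-2}\ge x_n$ for large $n$. Hence (3.4) fails if $x_n^2/\log n\to\infty$ and $\log\kappa>-\theta_+^2/2$.

## 5. Conclusion

Under Conditions 1–3, the weak limit of $(S_n,V_n^2)$ determines the moderate deviations and the iterated logarithm behaviour of the self-normalized sum. Clustering enters only through $\theta_+$ and $\theta_-$.

Our deviation estimates are logarithmic, and we do not obtain relative errors of Cramér type. We have also not verified Condition 3 for higher-order GARCH models or for general moving averages of infinite order.

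## Appendix A. Proofs of Main Results in Section 3

The constants $C$ and $c$ may change from line to line. They never depend on $\lambda$, $\phi$ or $n$. The conditions are preserved under $X\mapsto-X$, which exchanges $\theta_+$ and $\theta_-$.

### A.1 Proof of Proposition 1

Let $0<p<p_0$, $\lambda\le1$ and $m\ge1$. Condition 1, a union bound and Karamata's theorem give
$$\mathbb E_\phi\rho_k^p\le C+C\kappa^{kp/p_0}\rho(\phi)^p, \tag{A.1}$$
$$\mathbb E_\phi\max_{k\le m}\big[(\lambda\rho_k)^p\mathbf 1_{\{\lambda\rho_k>1\}}\big]\le Cm\bar F(1/\lambda)+C(\lambda\rho(\phi))^p. \tag{A.2}$$
Averaging over $\pi$ and letting $k\to\infty$ in Condition 1 gives $\mathbb P(\rho_0>y)\le C\bar F(y)$. In particular, $\mathbb E\rho_0^p<\infty$.

**Step 1: a weighted drift inequality.** Let $\mathcal Qg(\phi)=\mathbb E_\phi[\mathcal E_1g(\Phi_1)]$. Call $(\theta,p)$ *admissible* if there are $k$, $C$ and $\gamma\in(0,1)$ such that
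$$\mathcal Q^k\rho^p\le\gamma^k\rho^p+C\qquad\text{for all small }\lambda\ge0 .$$
By (2.4) and (A.1), this holds whenever $\theta^2/2<(p/p_0)\log(1/\kappa)$.

Under Condition 3, it holds for each $\theta\in(-\theta_-,\theta_+)$ and all small $p$. To see this, choose $r>1$ with $\theta\sqrt r$ in the same interval. If $pr/(r-1)<p_0$, Hölder's inequality gives, for small $\lambda$,
$$\mathcal Q^k\rho^p\le\big(2m_k(\theta\sqrt r)\big)^{1/r}\big(C+C\kappa^{kp/p_0}\rho^p\big).$$
The coefficient of $\rho^p$ is less than one when $k$ is large.

**Step 2: a Lyapunov function.** Let $(\theta,p)$ be admissible, and put $W=\sum_{j<k}\gamma^{-j}\mathcal Q^j\rho^p$. Then $\rho^p\le W\le C\rho^p$ and $\mathcal QW\le\gamma W+C$. Hence there are $\gamma_1<1$ and $R$ such that
$$\mathcal QW\le\gamma_1W\quad\text{outside }E_R. \tag{A.3}$$

Since $e^{\theta y-y^2/2}\le1+C|y|^p$, we also have $\mathcal Q1\le1+C\lambda^pW$. For a large constant $D\ge1$, the function
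$$H=1+D\lambda^pW$$
therefore satisfies $\mathcal QH\le H$ outside $E_R$. Moreover, $w\le H\le Cw$.

Write $H_j=H(\Phi_j)$ and $T_R=\min\{j\ge0:\Phi_j\in E_R\}$. Then $\mathcal E_jH_j$, stopped at $T_R$, is a supermartingale.

For later use, (A.3) with $\lambda=0$ gives $\mathbb E_\phi\sum_{j\le T_R}\rho_j^p\le C\rho(\phi)^p$. Thus, for all large $R$, the time $T_R$ is finite and
$$\mathbb P_\phi\big(V_{T_R}\le C\rho(\phi)\big)\ge\tfrac12. \tag{A.4}$$

**Step 3: one block.** We claim that, for every $t>0$ and all small $\lambda>0$,
$$\mathbb E_\phi[\mathcal E_TH_T]\le C_tH(\phi)\quad\text{for every stopping time }T\le t/\bar F(1/\lambda). \tag{A.5}$$
By the Markov property, it suffices to prove this for one small $t$.

Put $m=\lfloor t/\bar F(1/\lambda)\rfloor$. Let $K_\lambda\ge1$ be the supremum of $\mathbb E_\phi[\mathcal E_TH_T]/H(\phi)$ over $\phi\in E$ and $T\le m$. It is finite because $\mathcal QH\le CH$. By Step 2, it is unchanged if we restrict $\phi$ to $E_R$.

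Let $\phi\in E_R$, and let $T'$ be the first $j$ for which $\lambda|S_j|>1$ or $\lambda\rho_j>1$. There is a constant $C_0$, independent of $t$, such that $\mathcal E_jH_j\le C_0$ for $j<T'$ and, by (2.4), $\mathcal E_{T'}\le C_0$. The strong Markov property yields
$$\mathbb E_\phi[\mathcal E_TH_T]\le C_0+K_\lambda C_0\,\mathbb E_\phi[H_{T'};T'\le m].$$
By (A.2),
$$\mathbb E_\phi[H_{T'};T'\le m]\le C\,\mathbb P_\phi\Big(\lambda\max_{j\le m}|S_j|>1\Big)+Ct+C(\lambda R)^p .$$
We have $\lambda a_m\to t^{1/\alpha}$. By the tightness in Condition 2, the right side is at most $1/(2C_0)$ if first $t$ and then $\lambda$ are chosen small. Thus $K_\lambda\le C_0+K_\lambda/2$, which proves (A.5).

By (A.5), (2.2) and Fatou's lemma, $\psi$ is finite near zero. Being concave, it is continuous there. Hence $\theta_\pm>0$.

**Step 4: contraction.** In both cases (a) and (b), we have $\psi(\theta)>0$, and the pairs $(\theta,p)$ and $(\theta\sqrt r,pr)$ are admissible for some $r>1$. Now put $m=\lceil1/\bar F(1/\lambda)\rceil$.

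Apply (A.5) to the second pair, with $\lambda\sqrt r$ in place of $\lambda$. It shows that $\mathcal E_jH_j$ is bounded in $L^r(\mathbb P_\phi)$, uniformly in $j\le2m$ and $\phi\in E_R$. Also, $H_j\to1$ in probability by (A.1). Therefore (2.2) gives
$$\limsup_{\lambda\downarrow0}\ \sup_{\phi\in E_R}\ \max_{m\le j\le2m}\mathbb E_\phi[\mathcal E_jH_j]\le e^{-\psi(\theta)}.$$

For an arbitrary $\phi$, split according to whether $T_R\le m$. Step 2 and (A.5) give
$$\mathbb E_\phi[\mathcal E_{2m}H_{2m}]\le\big(e^{-\psi(\theta)}+o(1)\big)H(\phi)+C\,\mathbb E_\phi[\mathcal E_mH_m;T_R>m].$$
Since $H\le CW\le C\lambda^{-p}H$, inequality (A.3) bounds the last term by $C\gamma_1^m\lambda^{-p}H(\phi)$. This is $o(1)H(\phi)$, because $m$ grows at least as a power of $1/\lambda$.

Consequently $\mathcal Q^{2m}H\le e^{-c}H$ for small $\lambda$. Iterating this inequality and using (A.5) for the remainder proves (3.1).

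Finally, let $T$ be the first $k$ with $\mathcal E_k\ge y$. Then
$$y\,\mathbb P_\phi(T<\infty)\le\sum_{l\ge0}\mathbb E_\phi\big[\mathcal E_TH_T;\ 2ml\le T<2m(l+1)\big]\le C\sum_{l\ge0}e^{-cl}H(\phi),$$
which proves (3.2). ∎

### A.2 Proof of Theorem 1 and of the upper bound in Theorem 2

Let $\theta>0$ and $r>1$ be such that (3.1) holds at $\theta\sqrt r$. Take $\lambda_0$ small, and put $t(\lambda)=n\bar F(1/\lambda)$. By Karamata's theorem,
$$\mathbb P(\lambda V_n\ge1)\le n\,\mathbb E\min(1,\lambda^2X_1^2)\le Ct(\lambda).$$
Hölder's inequality and (3.1), integrated against $\pi$, now give
$$\int_0^{\lambda_0}\mathbb E[\mathcal E_n;\lambda V_n\ge1]\,\frac{d\lambda}\lambda\le C\int_0^{\lambda_0}e^{-ct(\lambda)}t(\lambda)^{1-1/r}\,\frac{d\lambda}\lambda\le C. \tag{A.6}$$
The last bound is uniform in $n$. Indeed, by regular variation, the sets $\{\lambda\le\lambda_0:2^j\le t(\lambda)<2^{j+1}\}$ have uniformly bounded $d\lambda/\lambda$-measure.

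Suppose that $\theta x\ge1$ and $\mathcal R_n\ge x$. If $\lambda V_n\in[\theta x,\theta x+1]$, then $\mathcal E_n\ge e^{(\theta^2x^2-1)/2}$. Hence (A.6) implies
$$\mathbb P\big(\mathcal R_n\ge x,\ \lambda_0V_n\ge\theta x+1\big)\le C(\theta x+1)e^{-\theta^2x^2/2}.$$
Applying (3.1) to $\mathcal E_n(0,\lambda_0)$ gives
$$\mathbb P(\lambda_0V_n<y)\le Ce^{y^2/2-cn}. \tag{A.7}$$
With $y=\theta x+1$, this is at most $Ce^{-\theta^2x^2/2}$ for $x\le\varepsilon\sqrt n$, provided $\varepsilon$ is small.

Starting from a slightly larger $\theta$ absorbs the factor $\theta x+1$. This proves (3.3) under Conditions 1–3, and hence the upper bound in (3.4).

Under Conditions 1 and 2 alone, the same argument proves (3.3) for small $\theta$, for both $\mathcal R_n$ and $-\mathcal R_n$. For $x\le\sqrt n$ we may apply it at $\varepsilon x$, where we take $\varepsilon\le1$. Since $|\mathcal R_n|\le\sqrt n$, Theorem 1 follows. ∎

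The argument also applies directly to $L(1)$, with $\lambda_0=\infty$. Scaling gives
$$\mathbb Ee^{\theta\lambda L_1(1)-\lambda^2L_2(1)/2}=e^{-\lambda^\alpha\psi(\theta)},\qquad\mathbb P(\lambda^2L_2(1)\ge1)\le C\lambda^\alpha .$$
Thus, **without Condition 3**,
$$\mathbb E\exp\{\theta^2(\mathcal R^+)^2/2\}<\infty\qquad\text{for }0<\theta<\theta_+. \tag{A.8}$$

### A.3 Proof of the lower bound in Theorem 2

**Lemma 1.** Assume Conditions 1 and 2. Let $\theta>\theta_+$ and $\eta\in(0,1)$. There are $y,t>0$ such that the following holds for every sufficiently large $R$. If $b\to\infty$, and positive integers $n,l$ vary so that $n\bar F(b)/l\to t$, then eventually
$$\inf_{\phi\in E_R}\mathbb P_\phi\Big(\Big|\frac{S_n}{lyb}-1\Big|<\eta,\ \Big|\frac{V_n^2}{lb^2}-1\Big|<\eta,\ \Phi_n\in E_R\Big)\ge e^{-l\theta^2y^2/2}.$$

*Proof.* Let $\Lambda$ be the logarithmic moment generating function of $L(1)$, and let $\Lambda^*$ be its Legendre transform. The function $\Lambda$ is convex and lower semicontinuous, and $\Lambda(\theta,-1/2)>0$. By Fenchel duality, there is $(s,z)$ with
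$$\Lambda^*(s,z)<\theta s-z/2 .$$
Since $L_2(1)>0$, finiteness of $\Lambda^*(s,z)$ forces $z>0$. Hence $s>0$ and $\Lambda^*(s,z)<\theta^2s^2/(2z)$.

The lower bound of Cramér's theorem for open sets in $\mathbb R^2$ requires no moment assumption (Dembo and Zeitouni, 1998, Corollary 6.1.6). For a large integer $k$, it gives
$$\mathbb P\Big(\Big|\frac{L_1(k)}{ks}-1\Big|<\eta,\ \Big|\frac{L_2(k)}{kz}-1\Big|<\eta\Big)>3e^{-k\theta^2s^2/(2z)}.$$
Put $y=s\sqrt{k/z}$ and $t=k(kz)^{-\alpha/2}$. By scaling,
$$\mathbb P\big(|L_1(t)/y-1|<\eta,\ |L_2(t)-1|<\eta\big)>3e^{-\theta^2y^2/2}.$$

Condition 1 gives $\limsup_m\sup_{\phi\in E_R}\mathbb P_\phi(\rho_m>R)\le C\bar F(R)$, which is less than $e^{-\theta^2y^2/2}$ for large $R$. The case $l=1$ now follows from (2.2). For general $l$, divide the sample into $l$ blocks whose lengths differ by at most one, and use the Markov property. ∎

Take $l=\lceil(1+\eta)x_n^2/((1-\eta)y)^2\rceil$. Since $n/l\to\infty$, we can choose $b\to\infty$ with $n\bar F(b)/l\to t$. The event in Lemma 1 implies $\mathcal R_n\ge x_n$, so
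$$\mathbb P(\mathcal R_n\ge x_n)\ge\pi(E_R)\,e^{-l\theta^2y^2/2}.$$
Letting $\eta\downarrow0$ and $\theta\downarrow\theta_+$ completes the proof of (3.4). If $\theta_+=\infty$, no lower bound is needed. ∎

### A.4 Increments on the time scale $V_n^2$

We assume Conditions 1–3 from now on in this appendix. By (3.1), $V_n\to\infty$ a.s. from every initial state. Thus $\tau(v)=N(v)+1$ is a finite stopping time.

Fix $\delta\in(0,1]$, and define
$$u_i=(1+\delta)^i,\qquad d_i=u_{i+1}-u_i,\qquad \ell_i=\sqrt{2\log i},\qquad \Delta_i=\frac{\Sigma(u_{i+1})-\Sigma(u_i)}{\sqrt{d_i}},$$
$$\mathcal H_i=\mathcal F_{\tau(u_i)},\qquad \Omega_i(M)=\{\rho_{\tau(u_i)}\le i^M\sqrt{u_i}\}.$$
Note that $\Delta_i$ is $\mathcal H_{i+1}$-measurable. We interpret $i^{-\infty+o(1)}$ as a quantity smaller than every negative power of $i$.

We first control the state at a passage time. For large $v$,
$$\mathbb E_\phi\max_{k\le\tau(v)}\rho_k^{p_1}\le C\big(v^{p_1/2}+\rho(\phi)^{p_1}\big).$$
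To prove this, take $\lambda=v^{-1/2}$, $p=p_1$ and $m=\lceil1/\bar F(\sqrt v)\rceil$. By (A.2),
$$\mathbb E_\phi\max_{k\le\tau(v)}w(\Phi_k)\le C\sum_{j\ge0}\mathbb E_\phi\big[w(\Phi_{jm});V_{jm}^2\le v\big].$$
By (3.1) with $\theta=0$, the sum is at most $Cw(\phi)$, as required.

Markov's inequality now gives, for $u\ge u_i$,
$$\mathbb P(\Omega_i(M)^c)\le Ci^{-p_1M},\qquad \mathbb P\big(\rho_{\tau(u)}>i^{M'}\sqrt u\mid\mathcal H_i\big)\le Ci^{-p_1(M'-M)}\ \text{ on }\Omega_i(M). \tag{A.9}$$

Next fix $\delta',y,M>0$. Uniformly in $u\ge u_i$, on the event $\{\rho_{\tau(u)}\le i^M\sqrt u\}$,
$$\mathbb P\Big(\sup_{u\le v\le(1+\delta')u}\pm\big(\Sigma(v)-\Sigma(u)\big)\ge y\ell_i\sqrt{\delta'u}\ \Big|\ \mathcal F_{\tau(u)}\Big)\le i^{-q(\pm y)+o(1)}. \tag{A.10}$$
Consider the upper sign. If $X_{\tau(u)}$ contributes to the increment, it is at most $\sqrt{(1+\delta')u}$ in absolute value, which is negligible. The later terms have sum of squares at most $\delta'u$. Apply (3.2) after time $\tau(u)$, with $\theta<\theta_+$ and $\lambda=\theta y\ell_i/\sqrt{\delta'u}$. This gives the bound $i^{pM-\theta^2y^2+o(1)}$. Since $p$ may be arbitrarily small, (A.10) follows.

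By (A.9), (A.10) and the Borel–Cantelli lemma,
$$\limsup_{i\to\infty}\ \sup_{u_i\le v\le u_{i+1}}\frac{|\Sigma(v)-\Sigma(u_i)|}{\ell_i\sqrt{d_i}}\le\frac1{\theta_+\wedge\theta_-}\qquad\text{a.s.} \tag{A.11}$$

For an interval $I$, write $q(I)=\inf_Iq$.

**Lemma 2.** Fix $M$ and nondegenerate intervals $I_1,\dots,I_K$ bounded away from zero. Uniformly over $i\le l_1<\dots<l_K\le2i$, on $\Omega_i(M)$,
$$\mathbb P\big(\Delta_{l_k}/\ell_{l_k}\in I_k\text{ for all }k\mid\mathcal H_i\big)\le i^{-\sum_kq(I_k)+o(1)}.$$
If $\sum_kq(I_k)<\infty$ and $l_1\ge i+(\log i)^2$, the matching lower bound also holds uniformly.

*Proof.* The upper bound follows by conditioning successively and applying (A.10). The states that are too large are discarded by (A.9), with $M'$ arbitrarily large.

For the lower bound, let $z\ne0$ satisfy $q(z)<\infty$, and let $\eta>0$. For large $R$ and $i$, and every $v\ge d_i$, there is an integer $n=n(v)$ such that
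$$\inf_{\phi\in E_R}\mathbb P_\phi\Big(\Big|\frac{S_n}{\ell_i\sqrt v}-z\Big|<\eta,\ (1-\eta)v<V_n^2<v,\ \Phi_n\in E_R\Big)\ge i^{-q(z)-\eta}. \tag{A.12}$$
This is Lemma 1, applied to $X$ or $-X$ with a small tolerance $\eta'$ and with
$$l=\lceil z^2\ell_i^2/y^2\rceil,\qquad b^2=\frac{v}{l(1+\eta')},\qquad n=\Big\lceil\frac{lt}{\bar F(b)}\Big\rceil .$$

Choose interior points $z_k\in I_k$. Given a small $\eta$, also choose $z_0\ne0$ with $q(z_0)<\eta$.

On $\Omega_i(M)$ we have $V_{\tau(u_i)}^2\le2i^{2M}u_i$. By (A.4), with conditional probability at least $1/2$, the chain then enters $E_R$ while the sum of squares is at most $Ci^{2M}u_i$. For large $i$, this is less than $u_{l_1-1}$.

Now go through the indices $j\in\{l_1,l_1+1,\dots,l_K,l_K+1\}$ in increasing order. If the current sum of squares is $u$, require the event in (A.12) with $v=u_j-u$. Use $z=z_k$ if $j=l_k+1$, and $z=z_0$ otherwise. Each such stretch ends in $E_R$, with sum of squares in $((1-\eta)u_j,u_j)$. The conditional probability that the entrance and all the stretches succeed is at least
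$$\tfrac12\,i^{-\sum_kq(z_k)-3K\eta}.$$

By (A.9) and (A.10), the oscillation of $\Sigma$ on each $[(1-\eta)u_j,u_j]$ is at most $2\eta^{1/4}\ell_i\sqrt{u_j}$, outside an event of conditional probability $i^{-c\eta^{-1/2}}$. Here $c$ does not depend on $\eta$. For small $\eta$, the exceptional probability is negligible compared with the preceding bound.

On the remaining event, $\Delta_{l_k}/\ell_{l_k}=z_k+O(\eta^{1/4})+o(1)\in I_k$ for every $k$. Finally, let $\eta\downarrow0$ and $q(z_k)\downarrow q(I_k)$. ∎

The increment $\Delta_i$ has no Gaussian lower bound conditionally on the full past $\mathcal H_i$, because one observation may jump over the whole interval $[u_i,u_{i+1}]$. The next lemma avoids this by conditioning only on a coarse record of the recent past. Put
$$g(y)=y^+/\theta_+-y^-/\theta_- .$$

**Lemma 3.** For each $\varepsilon>0$, an extension of the probability space carries independent standard normal variables $G_i$ such that
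$$\limsup_{i\to\infty}|\Delta_i-g(G_i)|/\ell_i\le2\varepsilon\qquad\text{a.s.}$$

*Proof.* Choose an integer $k_0\ge1$ with $k_0\varepsilon(\theta_+\wedge\theta_-)>1$. Partition $\mathbb R$ into the following cells: the *blank* cell $(-\varepsilon,\varepsilon)$, the intervals $[k\varepsilon,(k+1)\varepsilon)$ for $1\le k<k_0$, the half-line $[k_0\varepsilon,\infty)$, and their reflections.

Let $J_i$ be the cell containing $\Delta_i/\ell_i$. For large $i$, put
$$i^*=i-\lceil(\log i)^3\rceil,\qquad \mathcal G_i=\mathcal H_{i^*}\vee\sigma(J_l:i^*\le l<i).$$
For large $i$, $\mathcal G_{i+1}$ contains $\mathcal G_i\vee\sigma(J_i)$. We claim that, for every nonblank cell $I$,
$$\mathbb P(J_i=I\mid\mathcal G_i)=i^{-q(I)+o(1)}\qquad\text{a.s.} \tag{A.13}$$

Let $q_0=\min\{q(\varepsilon),q(-\varepsilon),1\}$, and choose $K$ with $Kq_0>1$. By Lemma 2, (A.9) and the Borel–Cantelli lemma, almost surely for large $i$ the word $J_{i^*}\cdots J_{i-1}$ has at most $K$ nonblank letters, each with finite $q$. It therefore contains a run of at least $(\log i)^2$ blanks.

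Fix such a word. Let $i_0$ be the start of that run, and write the word as $\mathbf w'\mathbf w$, where $\mathbf w$ starts at position $i_0$. Let $q(\mathbf w)$ be the sum of $q$ over the letters of $\mathbf w$. We identify a word with the event that it occurs. Uniformly over these choices, on $\Omega=\Omega_{i_0}(M)$,
$$\mathbb P(\mathbf w\mid\mathcal H_{i_0})=i^{-q(\mathbf w)+o(1)},\qquad \mathbb P(\mathbf wI\mid\mathcal H_{i_0})=i^{-q(\mathbf w)-q(I)+o(1)}.$$
Indeed, Lemma 2 gives these values when only the nonblank letters are prescribed. Requiring a further nonblank letter anywhere in the window reduces the upper bound by a factor $i^{-q_0+o(1)}$. Prescribing the blanks therefore does not change the exponents.

It follows that, on the event $\mathbf w'\mathbf w$,
$$\frac{\mathbb P(J_i=I,\ \Omega\mid\mathcal G_i)}{\mathbb P(\Omega\mid\mathcal G_i)}=\frac{\mathbb E[\mathbf 1_{\mathbf w'\cap\Omega}\,\mathbb P(\mathbf wI\mid\mathcal H_{i_0})\mid\mathcal H_{i^*}]}{\mathbb E[\mathbf 1_{\mathbf w'\cap\Omega}\,\mathbb P(\mathbf w\mid\mathcal H_{i_0})\mid\mathcal H_{i^*}]}=i^{-q(I)+o(1)}.$$
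By (A.9), Markov's inequality and the Borel–Cantelli lemma, almost surely for large $i$,
$$\mathbb P\Big(\bigcup_{i^*\le l\le i}\Omega_l(M)^c\ \Big|\ \mathcal G_i\Big)\le i^{3-p_1M}.$$
Since $M$ is arbitrary, (A.13) follows.

Order the cells from left to right. Let $G_i$ be the normal quantile transform of $J_i$ under its conditional law given $\mathcal G_i$, randomized by a new independent uniform variable. Then $G_i$ is standard normal, and is independent of $\mathcal G_i$ and the earlier uniform variables. Hence the $G_i$ are independent.

For $y\in\{\varepsilon,\dots,k_0\varepsilon\}$, the event $\{\Delta_i\ge y\ell_i\}$ agrees a.s. with $\{G_i\ge c_i(y)\}$. By (A.13), the normal tail probability at $c_i(y)$ is $i^{-q(y)+o(1)}$. Thus $c_i(y)/\ell_i\to\theta_+y$, and the corresponding statement holds on the negative side.

Since $\limsup|G_i|/\ell_i=1$ a.s., the two unbounded cells occur only finitely often. Every other cell has length at most $2\varepsilon$, which proves the lemma. ∎

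### A.5 Proof of Theorem 3

Fix $\delta$, and choose $m$ with $(1+\delta)^{-m}\le\delta$. Put $s_k=(1+\delta)^{k-m}$ for $0\le k\le m$, and define
$$\mathcal Df=\Big(\frac{f(s_{k+1})-f(s_k)}{\sqrt{s_{k+1}-s_k}}\Big)_{0\le k<m}.$$
Since $\ell_i^2\sim2\log\log u_i$,
$$\mathcal Df_{u_i}=(1+o(1))\,(\Delta_{i-m},\dots,\Delta_{i-1})/\ell_i .$$

By the two Borel–Cantelli lemmas, the sequence $(G_{i-m},\dots,G_{i-1})/\ell_i$ is a.s. bounded, and its limit set is the unit ball of $\mathbb R^m$. Lemma 3 holds for every $\varepsilon$. Hence the limit set of $\mathcal Df_{u_i}$ is the image of this ball under $g$, applied to each coordinate. By Jensen's inequality and linear interpolation, that image is
$$\Big\{y\in\mathbb R^m:\sum_kq(y_k)\le1\Big\}=\mathcal D\mathcal K .$$

Every element of $\mathcal K$ oscillates by at most $C\sqrt\delta$ on $[0,s_0]$ and on each $[s_k,s_{k+1}]$, where $C$ does not depend on $\delta$. By (A.11), the same is eventually true of $f_{u_i}$. For the interval $[0,s_0]$, use (A.11) on the dyadic grid, which gives $|\Sigma(v)|\le C\sqrt{v\log\log v}$ for large $v$. These bounds also give $\|f_v-f_{u_i}\|_\infty\le C\sqrt\delta$ for $u_i\le v\le u_{i+1}$ and large $i$.

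Therefore, almost surely,
$$\limsup_{v\to\infty}\operatorname{dist}(f_v,\mathcal K)\le C\sqrt\delta,\qquad \sup_{f\in\mathcal K}\ \liminf_{v\to\infty}\|f_v-f\|_\infty\le C\sqrt\delta .$$
Letting $\delta\downarrow0$ along a sequence proves the functional statement.

In particular, $\limsup_v\pm f_v(1)=1/\theta_\pm$. By (A.7), regular variation and the Borel–Cantelli lemma, eventually $cn\le V_n^2\le n^C$. Hence $\log\log V_n^2\sim\log\log n$.

Taking $v=V_n^2$ gives the upper bound in (3.5). If $\theta_\pm<\infty$, the lower bound follows from $V_{N(v)}^2\le v$. If $\theta_\pm=\infty$, it follows from the tightness of $\mathcal R_n$. ∎

### A.6 Proof of Theorem 4

The last assertion follows from Theorem 3 and the Brownian law of the iterated logarithm. Suppose now that $\theta_+=\theta_-$, so that $g(y)=y/\theta_+$.

We construct $B$ in stages. Stage $s$ covers $[2^{n_s},2^{n_{s+1}}]$, where the increasing integers $n_s$ are chosen below. It uses the grid with $1+\delta=2^{1/s}$, and the variables $G_i$ constructed in Lemma 3 with $\varepsilon=1/s$. For the initial cells of the stage, namely those with $u_{i^*}<2^{n_s}$, we use new independent normal variables instead. All auxiliary variables are independent of each other and of the chain.

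For every other cell of stage $s$, the $\sigma$-field $\mathcal G_i$ contains $\mathcal F_{\tau(2^{n_s})}$. Hence the normal variables used in all the stages are independent. Give $B$ the increment $\sqrt{d_i}\,G_i$ over each cell. Fill in the cells with independent Brownian bridges, and use an independent Brownian path on $[0,2^{n_1}]$. Then $B$ is a standard Brownian motion.

For fixed $s$, there are $O((\log n_s)^3)$ initial cells. By (A.9) and (A.10), the probability that $|\Delta_i|+|g(G_i)|>\ell_i/s$ on one of them tends to zero as $n_s\to\infty$. Using also Lemma 3 and (A.11), we can choose $n_s$ so large that, with probability at least $1-2^{-s}$, every cell of stage $s$ satisfies:

- $|\Delta_i-G_i/\theta_+|\le3\ell_i/s$;
- the oscillations of $\Sigma$ and $B$ are at most $C\ell_i\sqrt{d_i}$, with $C$ independent of $s$;
- $\ell_i^2\le3\log\log u_i$.

The choice of $n_s$ does not depend on $n_{s+1}$, because the bounds can be required on the whole grid beyond $2^{n_s}$. Almost surely, they hold in all but finitely many stages.

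A dyadic interval $[u,2u]$ in stage $s$ consists of $s$ cells, each of length at most $Cu/s$. The oscillation of $\Sigma-B/\theta_+$ on this interval is therefore at most
$$Cs^{-1/2}\sqrt{u\log\log u}.$$
Since $s\to\infty$ as $u\to\infty$, summing over dyadic intervals proves (3.6). ∎

## Appendix B. Proof of Theorem 5

### B.1 Linear processes

Take $\rho(\phi)=1+|\mathbf c||\phi|$. We have
$$\Phi_k=\mathbf A^k\Phi_0+\sum_{j<k}\mathbf A^j\mathbf bZ_{k-j}.$$
The tails of $\sum_j\|\mathbf A^j\||Z_j|$ and of $|X_1|$ are both asymptotically proportional to the tail of $|Z_1|$ (Davis and Resnick, 1985). This proves Condition 1.

Summing the recursion gives
$$S_n=\Big(\sum_j\varphi_j\Big)\sum_{k\le n}Z_k+\mathbf c^\top(I-\mathbf A)^{-1}\mathbf A(\Phi_0-\Phi_n).$$
For the stationary sequence,
$$V_n^2=\Big(\sum_j\varphi_j^2\Big)\sum_{k\le n}Z_k^2+o_{\mathbb P}(a_n^2)$$
(Davis and Resnick, 1985, Section 4). Changing the initial state from $\phi$ to $\phi'$ changes the sequence $(X_k)$ by at most $C|\phi-\phi'|$ in $\ell^1$. Also, $\max_{k\le n}\rho_k/a_n$ is tight by Condition 1. The functional limit theorem for i.i.d. sums and their squares now gives Condition 2. The formula for $\theta_\pm$ follows from (2.3) and scaling.

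The function $y\mapsto e^{\theta y-y^2/2}$ is bounded and Lipschitz. Hence the new innovations disappear from $m_k$ as $\lambda\to0$, uniformly in the initial state, and
$$m_k(\theta)=\sup_\phi\exp\Big\{\sum_{j=1}^k\big(\theta y_j-y_j^2/2\big)\Big\},\qquad y_j=\mathbf c^\top\mathbf A^j\phi .$$
By the Cayley–Hamilton theorem, $y_1,\dots,y_d$ determine the whole summable sequence linearly. Therefore
$$\sum_{j\ge1}|y_j|\le C\Big(\sum_{j\le d}y_j^2\Big)^{1/2}.$$
Thus $m_k(\theta)\le e^{C^2\theta^2/2}$ for $k\ge d$, which proves Condition 3.

### B.2 GARCH(1,1): Conditions 1 and 2

We treat both cases together. In case (i), put
$$U_k=\sigma_{k+1},\qquad \xi_k=Z_k,\qquad \Pi_k=(A_1\cdots A_k)^{1/2},\qquad \mu=0 .$$
In case (ii), put
$$U_k=\sigma_{k+1}^2,\qquad \xi_k=Z_k^2,\qquad \Pi_k=A_1\cdots A_k .$$
Then $X_k=U_{k-1}\xi_k-\mu$. We take $\Phi_k=(U_k,X_k)$ and $\rho_k=1+U_k+|X_k|$.

Let a superscript $u$ indicate the initial value $U_0=u\ge0$. Solving the recursion gives
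$$\max(U_k^0,u\Pi_k)\le U_k^u\le U_k^0+u\Pi_k. \tag{B.1}$$
For $0<p<\alpha$, the moment $\mathbb E\Pi_k^p$ decays geometrically. Consequently,
$$\sum_{k\ge1}|X_k^u-X_k^0|\le u\sum_{k\ge1}\Pi_{k-1}|\xi_k|<\infty\qquad\text{a.s.} \tag{B.2}$$

We use the following facts about the stationary process from Mikosch and Stărică (2000, Sections 2–4).

- The tails of $\sigma_1$ and $|Y_1|$ are asymptotic to positive multiples of $y^{-2\beta}$.
- The point processes with points $n^{-1/(2\beta)}(Y_k,\sigma_k)$, $k\le n$, converge to a Poisson cluster process.
- The normalized maxima of $(\sigma_k)$ and $(|Y_k|)$ have Fréchet limits.

Since $U_k^0$ is bounded by the stationary version, the first fact and (B.1) prove Condition 1. By (B.2), it suffices to check (2.1) for the stationary sequence.

In $V_n^2/a_n^2$, the terms below a small threshold are negligible by Karamata's theorem, and the remaining terms form an a.s. continuous functional of the point process. The limit is positive by the third fact. The same truncation handles $S_n/a_n$ in case (ii) with $\alpha<1$, where $S_n$ is increasing.

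In case (i), $S_n$ is the martingale $\sum_{k\le n}U_{k-1}(\xi_k-\mathbb E\xi_1)$. In case (ii) with $\alpha>1$, we have $\mathsf a+\mathsf b<1$ and
$$(1-\mathsf a-\mathsf b)S_n=(1-\mathsf b)\sum_{k\le n}U_{k-1}(\xi_k-\mathbb E\xi_1)+U_0-U_n .$$
In both cases, choose $r\in(\alpha\vee1,2]$ with $\mathbb E|\xi_1|^r<\infty$. Consider the part of the martingale with $U_{k-1}\le\varepsilon a_n$. By the inequalities of Doob and von Bahr–Esseen, and Karamata's theorem, its maximum has $L^r$ norm at most $C\varepsilon^{1-\alpha/r}a_n$ for large $n$. The other part, divided by $a_n$, is an a.s. continuous functional of the point process.

Letting $\varepsilon\downarrow0$ gives the joint convergence in (2.1). Taking $\varepsilon$ large gives tightness of the maximum. This proves Condition 2.

In case (i), the signs of the observations are independent and symmetric given their moduli. Hence $\psi$ is even. The inequality $\cosh y\le e^{y^2/2}$ and Fatou's lemma give $\psi(1)\ge0$. Finally, $\mathbb E\mathcal R_n^2=1$, so $\mathbb E\mathcal R^2=1$ by Theorem 1. Thus $1\le\theta_+=\theta_-<\infty$.

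### B.3 GARCH(1,1): Condition 3

Put
$$s_k=\sum_{j\le k}\Pi_{j-1}\xi_j,\qquad v_k^2=\sum_{j\le k}\Pi_{j-1}^2\xi_j^2 .$$
By (B.1), $|X_j^u-u\Pi_{j-1}\xi_j|\le U_{j-1}^0|\xi_j|+\mu$, uniformly in $u$. As in Section B.1, it follows that
$$m_k(\theta)=\sup_{u\ge0}\mathbb E\exp\{\theta us_k-u^2v_k^2/2\}.$$
Let $0<\theta<\theta_+$. The case $\theta=0$ is trivial, and negative $\theta$ is handled by changing signs.

**Step 1: comparison with the limit law.** We show that there is a constant $C$, independent of $k$, such that with
$$c_k=C(1+\Pi_k),\qquad t_k=\frac{s_k-c_k}{\sqrt{v_k^2+c_k^2}},$$
we have
$$\mathbb P(t_k>y)\le4\,\mathbb P(\mathcal R\ge y)\qquad\text{for all }y>0. \tag{B.3}$$

Let $T$ be the first time that $U_T>\varepsilon a_n$. By the Fréchet limit and Condition 2, we can fix $\varepsilon$ and $C_1$ so that the $\mathcal F_T$-measurable event
$$\{T\le n/2,\ |S_T|+V_T\le C_1U_T\}$$
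has probability at least $1/2$ for large $n$.

Fix $k$, and let $n\to\infty$. The $k$ observations after time $T$ have sum $U_T(s_k+o_{\mathbb P}(1))$ and sum of squares $U_T^2(v_k^2+o_{\mathbb P}(1))$. Also, $U_{T+k}=U_T(\Pi_k+o_{\mathbb P}(1))$. Here $(s_k,v_k,\Pi_k)$ denotes a copy that is independent of $\mathcal F_T$.

Now condition on $\mathcal F_{T+k}$, and consider the remaining observations up to time $n$. By (B.2) and Condition 2, with probability at least $1/2$, both their absolute sum and the square root of their sum of squares are at most $C_2(a_n+U_{T+k})$. The constant $C_2$ does not depend on $k$.

Since $a_n<U_T/\varepsilon$, the three parts together give, for a suitable $C$,
$$\liminf_{n\to\infty}\mathbb P(\mathcal R_n\ge y)\ge\tfrac14\,\mathbb P(t_k>y).$$
The portmanteau theorem now yields (B.3).

**Step 2: stretches with bounded endpoints.** By (B.3) and (A.8),
$$\sup_k\mathbb E\exp\{\theta^2(t_k^+)^2/2\}<\infty .$$
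For every $u\ge0$,
$$\theta u(s_k-c_k)-u^2(v_k^2+c_k^2)/2\le\theta^2(t_k^+)^2/2 .$$
Hence, for each $\bar u>0$,
$$\sup_{k\ge0}\ \sup_{u\le\bar u}\ \mathbb E\big[e^{\theta us_k-u^2v_k^2/2};\ u\Pi_k\le\bar u\big]<\infty. \tag{B.4}$$

**Step 3: general stretches.** By dominated convergence, we can fix $\bar u$ so that
$$\mathbb Ee^{\theta u\xi_1-u^2\xi_1^2/2}\le1\qquad\text{for all }u>\bar u .$$
Decompose $\mathbb Ee^{\theta us_k-u^2v_k^2/2}$ according to the first and last indices $j\in\{0,\dots,k\}$ for which $u\Pi_j\le\bar u$.

The stretch between these indices contributes a bounded factor, by (B.4). The step just after the last index contributes at most $e^{\theta^2/2}$. Every other step starts above $\bar u$, so its factor has conditional mean at most one. The event that there is no such index contributes at most one. Therefore
$$m_k(\theta)\le1+C(k+1)^2,$$
which proves Condition 3. ∎
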